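# Tuy's Cutting Plane Method Fails on Open Sets of Polyhedral Concave Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether pure cutting plane methods based on Tuy's concavity cut converge for almost all data, and show that they do not. In every dimension $n\ge 3$ there is an open set of polytopes and piecewise linear concave objectives on which Tuy's method never terminates, whichever local minimizers it uses. In sufficiently high dimension, every piecewise linear concave objective with bounded level sets fails in this way on an open set of polytopes. With the standard restart rule, the incumbent can also remain arbitrarily far from optimal, and the method can miss a violated polyhedral stochastic dominance constraint. For linear programs with an excluded ellipsoid in dimension at least four, every instance that needs a cut at all is a limit, in the Hausdorff distance, of instances near which the intersection cut method always fails. The proofs show that the cuts can act as an expanding rotation of the plane, which the choice of the next vertex folds back into a fixed polygon.

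**Key Words:** Concave Minimization, Concavity Cuts, Intersection Cuts, Reverse Convex Programming, Stochastic Dominance

## 1 Introduction

The concavity cut of Tuy (1964) is one of the basic tools of global optimization. In the more general form given by Balas (1971) it is called an intersection cut.

**Definition 1** *Let $x$ be a nondegenerate vertex of a polytope in $\mathbb R^n$, with edge directions $d^1,\dots,d^n$. Let $G$ be a closed convex set containing $x$, and suppose that the numbers $\tau_j:=\sup\{\tau\ge0: x+\tau d^j\in G\}$ are positive. The* cut generated by $G$ at $x$ *is*
$$\varphi(\xi-x)\ge 1, \tag{1}$$
*where $\varphi$ is the linear form with $\varphi(d^j)=1/\tau_j$ and $1/\infty=0$.*

Two classical methods use only these cuts. Both start with a polytope $D_0=D$ and obtain $D_{k+1}$ by adding one cut to $D_k$.

*Tuy's method* minimizes a concave function $f$ over $D$ with a tolerance $\epsilon\ge0$. In iteration $k$ a local search returns a *star vertex* $x^k$ of $D_k$, that is, a vertex with no better neighbor. The incumbent value is $\gamma_k=\min_{j\le k}f(x^j)$, and the cut is generated by $\{f\ge\gamma_k-\epsilon\}$. The method stops when no point of $D_k$ satisfies the cut strictly.

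The *intersection cut method* minimizes an affine function $c$ over $D\setminus\operatorname{int}G$. It cuts with $G$ at a vertex $x^k$ that minimizes $c$ over $D_k$. It stops when $D_k$ is empty or $x^k\notin\operatorname{int}G$.

Our starting point is the work of Homem-de-Mello and Mehrotra (2009) on polyhedral stochastic dominance. Their separation problem is the exact minimization of a piecewise linear concave function. They observe that the finite convergence condition of Porembski (2002) can fail for such a function, and they secure termination by combining concavity cuts with branching. This leaves a natural question. Is the branching a safeguard against exceptional data, like an anticycling rule in the simplex method, or would it still be needed after a random perturbation of the problem?

Tuy's method is finite when the forms $\varphi$ stay bounded (Horst and Tuy, 1996, Section V.1). Porembski (2002) records as unknown whether the concavity cut alone enforces finiteness, and obtains finite methods by modifying the cut. The counterexamples of Zwart (1973) concern other algorithms, including Tuy's cone splitting method. Deeper cuts for quadratic objectives are given by Konno (1976) and Qu et al. (2023).

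The intersection cut method for reverse convex programs is discussed by Hillestad and Jacobsen (1980). The closest earlier results are the examples of nonconvergence of Gurlitz and Jacobsen (1991); see also Sen and Sherali (1985). Bienstock et al. (2020) prove convergence for a closure that uses stronger cuts at all vertices. We know of no earlier result on whether either method above converges for almost all data.

To state this question precisely, we fix a notion of perturbation.

**Definition 2** *A polytope is given by a list of linear inequalities, and a piecewise linear concave function $\min_j f_j$ by a list of affine functions. A neighborhood of such a list consists of the lists of the same length with nearby coefficients. A neighborhood of a closed convex set $G$ consists of the closed convex sets that contain a given compact subset of $\operatorname{int}G$ and miss a given compact set disjoint from $G$.*

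We prove the following.

1. For every $n\ge3$ and $\epsilon\ge0$, Tuy's method runs forever on an open set of piecewise linear instances, for every local search. For $n=3$ and two usual restart rules, it can also miss the optimum by any prescribed amount (Theorem 2).
2. There is an absolute constant $n_0$ such that, for $n\ge n_0$, every piecewise linear concave objective with bounded level sets fails on an open set of polytopes (Theorem 3).
3. If $G$ is an ellipsoid, $n\ge4$, and the first vertex is interior to $G$, then an arbitrarily small change of $D$ in the Hausdorff distance leads into an open set on which the intersection cut method fails. The change may add inequalities. A change of prescribed size suffices for every convex body $G$ once the dimension is large (Theorem 4).

In particular, when data of the relevant size have an everywhere positive density, Tuy's method runs forever with positive probability. Dimension three is the smallest possible, as the following elementary observation shows.

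**Proposition 1** *Tuy's method terminates on every polygon.*

**Proof:** Both neighbors of $x^k$ lie in $\{f\ge\gamma_k-\epsilon\}$. The cut therefore removes the relative interiors of the two edges at $x^k$, and it creates at most one edge. $\square$

Section 2 analyzes a planar model of one iteration. Section 3 shows that the behavior of this model survives perturbation and extends to higher dimensions. Section 4 treats concave minimization and stochastic dominance, and Section 5 treats reverse convex programs. We conclude in Section 6.

## 2 A Planar Model

Identify $\mathbb R^2$ with $\mathbb C$ and write $\langle p,u\rangle=\operatorname{Re}(\bar pu)$. Consider minimizing a height $z$ over a prism whose base is a small polygon and whose bottom consists of two *floors* $z\ge\ell(u)$ and $z\ge\ell'(u)$. The set $G$ is the cylinder $|u|\le1$. We choose the polygon so that each cut is a new floor, makes the older floor redundant, and reproduces the configuration on a smaller vertical scale.

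### 2.1 One Cut

Fix an odd integer $M\ge125$, and put
$$a=\frac{\pi}{2M},\qquad \nu=-e^{2ia}.$$
Then $\nu$ is a primitive $M$th root of unity. The function $\sin(\theta-3a)\cos\theta-\sin a$ is negative at $\theta=4a$ and positive at $\theta=5a$. Fix a zero $\theta\in(4a,5a)$, and define
$$r=\sin(\theta-3a)=\frac{\sin a}{\cos\theta},\qquad \rho=\frac{\cos(\theta-a)}{\cos(\theta-3a)}. \tag{2}$$
Note that $1-8a^2<\cos4a<\rho<1$. Let
$$\mathcal Q=\{\nu^je^{\pm i\theta}: 0\le j<M\},\qquad \Pi=\{u:\langle q,u\rangle\le r\ \text{ for all } q\in\mathcal Q\}.$$
This polygon lies in the disc $|u|\le r/\cos2a<2a$. It is invariant under the group $\Gamma$ generated by $u\mapsto\nu u$ and $u\mapsto\bar u$. At each point $rq$, $q\in\mathcal Q$, exactly one of its inequalities is active.

Put $H(u)=\operatorname{Re}u-\sin a$. By (2), the line $H=0$ crosses the boundary of $\Pi$ at $re^{\pm i\theta}$. It meets the unit circle at
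$$P^\pm=\sin a\pm i\cos a,\qquad\text{and}\qquad \nu P^+=P^-.$$
Since $r=\cos(\pi/2-\theta+3a)$, the line $\langle e^{i\theta},u\rangle=r$ meets the unit circle at
$$U=-ie^{i(2\theta-3a)},\qquad V=ie^{3ia}=\nu P^-,$$
and $H(U)>0>H(V)$.

Suppose that the two floors meet above the line $H=0$, and consider the vertex above $re^{i\theta}$. Its three edges, when extended, leave the cylinder above $U$, $V$ and $P^-$. The next lemma computes the resulting cut.

**Lemma 1** *Let $\ell,\ell'$ be affine functions with $\ell-\ell'=\sigma H$ and $\nabla\ell'=-\sigma w$, where $\sigma>0$. Let $\ell''$ be the affine function that agrees with $\max\{\ell,\ell'\}$ at $U,V,P^-$. Then*
$$\ell'(u)-\ell''(u)=\rho\sigma H(\bar\nu u),\qquad \nabla\ell''=-\rho\sigma\nu A(w),\qquad\text{where } A(w):=1+\frac{\bar\nu w}{\rho}.$$
*Moreover, $\ell''-\ell\ge a\sigma$ on the disc $|u|\le2a$.*

**Proof:** Both $\ell'-\ell''$ and $H(\bar\nu u)$ vanish at $V=\nu P^-$ and at $P^-=\nu P^+$, so they are proportional. At $U$ their ratio is
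$$\frac{-\sigma H(U)}{H(\bar\nu U)}=\sigma\,\frac{\sin(2\theta-3a)-\sin a}{\sin(2\theta-5a)+\sin a}=\sigma\rho .$$
Taking gradients gives $\nabla\ell''=-\sigma(w+\rho\nu)$, which is the second formula. Finally,
$$(\ell''-\ell)/\sigma=(1+\rho)\sin a-\langle1+\rho\nu,u\rangle,$$
and $|1+\rho\nu|\le1-\rho+2a<0.03$. $\square$

### 2.2 An Invariant Polygon

After the rotation $u\mapsto\bar\nu u$, the pair $(\ell',\ell'')$ has the same form as $(\ell,\ell')$, with $\sigma$ replaced by $\rho\sigma$ and $w$ by $A(w)$. The map $A$ is expanding, so on its own it would amplify every error in the slope $w$.

However, the linear program chooses the lower of the vertices above $re^{i\theta}$ and $re^{-i\theta}$. When $\operatorname{Im}w<0$ it chooses the second, and we reflect the picture. The slope therefore evolves by $\Phi\circ A$, where
$$\Phi(w)=\operatorname{Re}w+i|\operatorname{Im}w|.$$
Compositions of a fold with an expanding linear map, and their invariant polygons, are studied as expanding baker maps by Pumariño et al. (2014). We prove directly the facts that we need.

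The fixed point of $A$ is $w^*=\rho/(\rho+e^{-2ia})$. Writing $y=\operatorname{Im}w^*$ and $\Delta=1+2\rho\cos2a+\rho^2>3.99$, we have
$$0<y=\frac{\rho\sin2a}{\Delta}\le0.51a,\qquad \Big|\operatorname{Re}w^*-\frac12\Big|=\frac{1-\rho^2}{2\Delta}\le0.001. \tag{3}$$
Let $\mu=1+20/M^2$, so that $\mu\rho>1$. Put $n_j=-i\bar\nu^{\,j}$ and
$$K=\{w:\langle n_j,w-w^*\rangle\le\mu^{j+1}y,\quad 0\le j<M\}.$$

**Lemma 2**

1. *$\Phi(A(K))\subset\operatorname{int}K$, and $\operatorname{Im}A(w)\ge-y/4$ for all $w\in K$.*
2. *If $w\in K$ and $\operatorname{Im}w\le y/2$, then $\operatorname{Im}A(w)\ge y$.*
3. *If $w\in K$, then $\langle1-w,-ie^{i\theta}\rangle>0$ and $\langle-w,ie^{i\theta}\rangle>0$.*

**Proof:** The $M$ unit vectors $n_j$ are equally spaced. Hence every $w\in K$ satisfies
$$|w-w^*|\le\mu^My/\cos2a\le1.2\,y. \tag{4}$$

Let $w\in K$ and $w'=A(w)$. Then $w'-w^*=\bar\nu(w-w^*)/\rho$, so $|w'-w^*|\le5y/4$ and $\operatorname{Im}w'\ge-y/4$. For $1\le j<M$,
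$$\langle n_j,w'-w^*\rangle=\rho^{-1}\langle n_{j-1},w-w^*\rangle<\mu^{j+1}y .$$
For $j=0$ we have $\langle n_0,\Phi(w')-w^*\rangle=y-|\operatorname{Im}w'|<\mu y$. This proves part 1 when $\operatorname{Im}w'\ge0$.

If $\operatorname{Im}w'<0$, then $\Phi$ moves $w'$ upward. This preserves the strict inequalities with $j\ge1$ and $\operatorname{Im}n_j\le0$. Also $|\operatorname{Re}(w'-w^*)|\le3y/4$ and $\operatorname{Im}\Phi(w')\le y/4<y$. Thus $\langle n_j,\Phi(w')-w^*\rangle\le3y/4$ whenever $\operatorname{Im}n_j>0$, which completes part 1.

For part 2, (4) gives
$$\rho\,(\operatorname{Im}A(w)-y)=-\cos2a\,\operatorname{Im}(w-w^*)+\sin2a\,\operatorname{Re}(w-w^*)\ge y\big(\tfrac12\cos2a-1.2\sin2a\big)>0.$$

The two quantities in part 3 are $(1-\operatorname{Re}w)\sin\theta+\operatorname{Im}w\cos\theta$ and $\operatorname{Re}w\sin\theta-\operatorname{Im}w\cos\theta$. By (3) and (4), $|\operatorname{Re}w-1/2|\le0.01$ and $|\operatorname{Im}w|\le1.13a$. Since $\tan\theta>4a$, both are positive. $\square$

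## 3 Stability of the Model

Write points of $\mathbb R^n$ as $\xi=(u,z,t)\in\mathbb C\times\mathbb R\times\mathbb R^{n-3}$. Let $\Xi$ be the plane $\{z=0,\ t=0\}$, and let $c=z+\sum_it_i$.

A *base polytope* $D^0$ is a polytope defined by
$$z\ge0,\qquad t\ge0,\qquad \langle q,u\rangle\le r+\omega_q(z,t)\quad(q\in\mathcal Q), \tag{5}$$
where the $\omega_q$ are arbitrary linear forms, together with further inequalities that hold strictly on the disc $|u|\le2a$ of $\Xi$. We call the inequalities indexed by $\mathcal Q$ *walls*. For $\sigma>0$, let $D^\sigma$ be obtained from $D^0$ by replacing $z\ge0$ with
$$z\ge-\sigma\langle w^*,u\rangle+\sigma H(u),\qquad z\ge-\sigma\langle w^*,u\rangle . \tag{6}$$

**Theorem 1** *For every odd $M\ge125$ there is $\eta\in(0,1/4)$ with the following property. Let $n\ge3$, let $D^0$ be a base polytope, and let $G$ be a closed convex set such that*
$$\{\xi\in\Xi:|u|\le1-\eta\}\subset\operatorname{int}G,\qquad \{\xi\in\Xi:|u|=1+\eta\}\cap G=\emptyset. \tag{7}$$
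*Then there are a neighborhood $\mathcal N$ of $G$ and a constant $C$ such that the following holds for every sufficiently small $\sigma>0$ and all $(\tilde c,D)$ in a neighborhood of $(c,D^\sigma)$.*

*Start from $D_0=D$. In iteration $k$, choose any vertex $x^k$ minimizing $\tilde c$ over $D_k$ and any $G_k\in\mathcal N$, and add the cut generated by $G_k$ at $x^k$. Then, for every $k$, the polytope $D_k$ is nonempty, $x^k$ is nondegenerate, $x^k\in\operatorname{int}G_k$, and $|\tilde c(x^k)|\le C\sigma$.*

**Proof:** Throughout, $O(\eta)$ denotes a quantity bounded by $\eta$ times a constant that depends only on $M$. We choose $\eta$ small in terms of $M$, then $\mathcal N$, then $\sigma$, and finally the neighborhood of $(c,D^\sigma)$.

*Step 0: coordinates.* Choose $h>0$ so that the compact set
$$\{|u|\le1-\eta,\ \|(z,t)\|_\infty\le2h\} \tag{8}$$
lies in $\operatorname{int}G$, and so that $\{|u|=1+\eta,\ \|(z,t)\|_\infty\le2h\}$ misses $G$. These two sets define $\mathcal N$.

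Given $(\tilde c,D)$, keep the coordinate $u$, take the slacks of the perturbed inequalities $t_i\ge0$ as the new $t_i$, and take $\tilde c-\sum_it_i$ as the new $z$. This change of coordinates is close to the identity. If $h$ and the perturbation are small, we have the following in the new coordinates.

- The objective is exactly $z+\sum_it_i$.
- Every member of $\mathcal N$ contains the first of the two compact sets and misses the second, with $h$ in place of $2h$.
- Each wall reads $\langle q,u\rangle\le r+\tilde\omega_q(\xi)$. The affine function $\tilde\omega_q$ is at most $\eta$ in absolute value on $\{|u|\le2,\ |z|\le h,\ t=0\}$. Its coefficients of $z$ and $t$ are at most a constant $L=L(D^0)$ in absolute value.
- The further inequalities hold strictly on $\{|u|\le2a,\ |z|\le h,\ t=0\}$.

These properties are preserved when an element of $\Gamma$ is applied to $u$.

*Step 1: the induction hypothesis.* We show that the two perturbed inequalities (6) and the successive cuts all have the form
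$$z\ge\ell_j(u)+b_j^Tt,\qquad j=0,1,2,\dots,$$
with $\ell_j$ affine. We call this inequality floor $j$, so that $D_k$ has floors $0,\dots,k+1$. Define $\sigma_k>0$, $H_k$ and $w_k$ by
$$\ell_k-\ell_{k+1}=\sigma_kH_k,\qquad|\nabla H_k|=1,\qquad\nabla\ell_{k+1}=-\sigma_kw_k.$$
We claim that the following hold after a suitable element of $\Gamma$ is applied to $u$.

(a) $H_k(0)<0$, and the line $H_k=0$ meets the unit circle within $C_0\eta$ of $P^-$ and within $3C_0\eta$ of $P^+$. If the second distance exceeds $2C_0\eta$, then $\operatorname{Im}w_k\ge y/2$.

(b) $w_k$ is within $C_1\eta$ of $A(K)$.

(c) $\sigma_j\le2\sigma\big(\frac{1+\rho}2\big)^j$ for $j\le k$. Also $\ell_j<\max\{\ell_k,\ell_{k+1}\}$ on $|u|\le2a$ for $j<k$.

(d) All components of $b_k$ and $b_{k+1}$ are at least $-\beta_k$, where $\beta_k=\sigma+C_2\sum_{j<k}\sigma_j$.

The constants $C_0$ and $C_1$ depend only on $M$, and $C_2$ does not depend on $\sigma$ or $k$. They are fixed in Steps 4 and 5.

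For $k=0$ the claim holds when the perturbation is small, since $w^*=A(w^*)\in A(K)$. Assume that it holds for $k$. By (a), $H_k=H+O(\eta)$ on $|u|\le2$. Summing the geometric series in (c) gives $|\ell_j|\le C\sigma\le h/2$ on $|u|\le2$ for all $j\le k+1$. Consequently, on any floor and with $t=0$, each wall cuts out a line of the $u$-plane that is $O(\eta)$-close to its unperturbed position.

*Step 2: two candidate vertices.* Let $x^\pm$ be the point with $t=0$ at which floors $k$ and $k+1$ and the wall $q=e^{\pm i\theta}$ are active. Its $u$-component is $re^{\pm i\theta}+O(\eta)$. All other walls, all older floors and all further inequalities are strict there. Thus $x^+$ and $x^-$ are adjacent nondegenerate vertices of $D_k$.

Let $x$ be the one with the smaller objective value, or either one in case of a tie. The slope of $z$ along the edge from $x^-$ to $x^+$ is $-\sigma_k(\operatorname{Im}w_k+O(\eta))$. Hence $x=x^+$ implies $\operatorname{Im}w_k\ge-O(\eta)$, and $x=x^-$ implies $\operatorname{Im}w_k\le O(\eta)$.

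In the second case we call the iteration a *reversal* and replace $u$ by $\bar u$. In both cases we now have $x=x^+$, and the normalized slope, which we denote by $w$, is within $O(\eta)$ of $\Phi(w_k)$. By (b) and Lemma 2(1),
$$w\in K. \tag{9}$$
In a reversal, the same facts also give $\operatorname{Im}w\le y/4+O(\eta)\le y/2$.

Let $P$ be the point near $P^-$, in the present coordinates, where $H_k=0$ meets the unit circle. By (a),
$$|P-P^-|\le C_0\eta\ \text{ without reversal},\qquad |P-P^-|\le2C_0\eta\ \text{ in a reversal}. \tag{10}$$
For the second bound we used that a reversal requires $\operatorname{Im}w_k<y/2$.

*Step 3: optimality.* Three edges at $x$ lie in $t=0$.

- The edge $d^1$ keeps the wall and floor $k$ active. Its $u$-component is $-ie^{i\theta}+O(\eta)$.
- The edge $d^2$ keeps the wall and floor $k+1$ active. Its $u$-component is $ie^{i\theta}+O(\eta)$.
- The edge $d^3$ leads to $x^-$.

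The slopes of the objective along $d^1$ and $d^2$, divided by $\sigma_k$, differ by $O(\eta)$ from the two quantities in Lemma 2(3). They are positive by (9) and the compactness of $K$. The slope along $d^3$ is nonnegative by the choice of $x$.

Now consider the edge $d^{3+i}$ along which $t_i$ increases at unit rate. Define a direction $v$ as follows. Its $t$-component is the $i$th unit vector, its $z$-component is $-\beta_k-6L\sigma_k$, and its $u$-component is the real multiple of $e^{i\theta}$ that keeps the wall active. For small $\sigma$ the $z$-component lies in $[-1/2,0]$. The $u$-component then has length at most $3L$.

Since $|\nabla\ell_k|,|\nabla\ell_{k+1}|\le2\sigma_k$, property (d) shows that the slacks of floors $k$ and $k+1$ do not increase along $v$. Therefore
$$d^{3+i}=v+s_1d^1+s_2d^2\qquad\text{with } s_1,s_2\ge0. \tag{11}$$
The objective has slope at least $1/2$ along $v$, and hence also along $d^{3+i}$.

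It follows that $x$ is optimal and that all minimizers lie on the edge $[x^-,x^+]$. So $x^k$ is one of the choices allowed in Step 2, and we take $x=x^k$. This vertex is nondegenerate and has objective value at most $C\sigma$ in absolute value. The set $G_k$ contains a ball about it whose radius depends only on $h$.

*Step 4: the cut on $t=0$.* The rays along $d^1,d^2,d^3$ lie in floors, so they satisfy $|z|\le h$ as long as $|u|\le2$. They therefore leave $G_k$ above points $\tilde U,\tilde V,\tilde P$ of the annulus $1-\eta\le|u|\le1+\eta$. All the lines involved pass within $1/2$ of the origin, so they cross the unit circle uniformly transversally. Thus
$$\tilde U=U+O(\eta),\qquad\tilde V=V+O(\eta),\qquad\tilde P=P+O(\eta), \tag{12}$$
with constants that do not involve $C_0$ or $C_1$.

These three points are affinely independent. Hence the cutting hyperplane meets $t=0$ in the graph of an affine function $\ell_{k+2}$. The difference $\ell_{k+2}-\ell_{k+1}$ vanishes at $\tilde V$ and $\tilde P$ and equals $\sigma_kH_k(\tilde U)$ at $\tilde U$. Comparing with Lemma 1, we obtain
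$$\ell_{k+1}(u)-\ell_{k+2}(u)=\sigma_k\big(\rho H(\bar\nu u)+O(\eta)\big)\qquad(|u|\le2). \tag{13}$$
Since $H(\bar\nu re^{i\theta})=-r\cos(\theta-2a)-\sin a$, the vertex $x$ lies below the new graph by an amount $\kappa\in(0,\sigma_k]$. The cut is therefore a floor:
$$z-\ell_{k+2}(u)-b_{k+2}^Tt=\kappa\,\big(\varphi(\xi-x)-1\big). \tag{14}$$

By (13) and Lemma 1, $\sigma_{k+1}=(\rho+O(\eta))\sigma_k$, and $\ell_{k+2}>\ell_k$ on $|u|\le2a$. This proves (c) for $k+1$.

Now replace $u$ by $\bar\nu u$, which sends $V$ to $P^-$ and $P^-$ to $P^+$. Lemma 1 and (13) give
$$w_{k+1}=A(w)+O(\eta). \tag{15}$$
Before this rotation, the line $H_{k+1}=0$ passes through $\tilde V$ and $\tilde P$. By (12), we can fix $C_0$ so that this line meets the unit circle within $C_0\eta$ of $V$ and within $C_0\eta$ of $P$. After the rotation, its distance at $P^-$ is at most $C_0\eta$. By (10), its distance at $P^+$ is at most $2C_0\eta$ without reversal and at most $3C_0\eta$ in a reversal. In a reversal, Lemma 2(2) and (15) also give $\operatorname{Im}w_{k+1}\ge y-O(\eta)\ge y/2$. Together with (13), this proves (a).

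The error in (15) was derived from (a) and (9), so its constant does not involve $C_1$. Taking $C_1$ to be that constant proves (b).

*Step 5: the coefficients of $t$.* Let $\psi$ be the gauge of $G_k-x$. It is sublinear, and $\varphi(d^j)=\psi(d^j)$ for every $j$. By (11),
$$\varphi(v)=\psi(d^{3+i})-s_1\psi(d^1)-s_2\psi(d^2)\le\psi(v).$$
Step 3 shows that $\psi(v)\le C_3$, where $C_3$ depends only on $h$ and $L$. Differentiating (14) along $v$ and using $|\nabla\ell_{k+2}|\le2\sigma_k$, we get
$$(b_{k+2})_i\ge-\beta_k-(12L+C_3)\sigma_k .$$
This is (d) with $C_2=12L+C_3$, and the induction is complete. $\square$

**Remark:** The sets $G_k$ may be chosen adversarially in each iteration. Thus small repeated perturbations of the excluded set do not restore convergence either.

## 4 Concave Minimization

We first connect Tuy's method with Theorem 1. In this section $M=125$, and $\eta$ is the corresponding constant.

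**Lemma 3** *Let $D^0$ be a base polytope, and let $f=\min\{f_0,\dots,f_J\}$ with $f_j$ affine and $f_0=c$. Suppose that, on $\Xi$, the function $\min_{j\ge1}f_j$ is positive for $|u|\le1-\eta$ and negative for $|u|=1+\eta$. Then there are $\epsilon_0>0$ and $C$ such that the following holds for all small $\sigma>0$ and all $(\tilde f,D)$ near $(f,D^\sigma)$.*

*Suppose that each $x^k$ minimizes $\tilde f_0$ over $D_k$, and that the cut at $x^k$ is generated by $\{\tilde f\ge\gamma'_k\}$, where $-\epsilon_0\le\gamma_k'\le\tilde f_0(x^k)$. Then every $D_k$ has nonempty interior, and $\tilde f(x^k)=\tilde f_0(x^k)\in[-C\sigma,C\sigma]$.*

**Proof:** Apply Theorem 1 to $G=\{f_j\ge0,\ j\ge1\}$. For $\epsilon_0$ small and $\tilde f$ near $f$, the sets $\{\tilde f_j\ge\gamma',\ j\ge1\}$ with $|\gamma'|\le\epsilon_0$ all belong to $\mathcal N$. Take $\sigma$ with $C\sigma\le\epsilon_0$.

The function $\tilde f_0$ does not decrease along any edge at $x^k$. The inequality $\tilde f_0\ge\gamma'_k$ therefore does not affect the step lengths, and the cuts are those of Theorem 1. That theorem also places $x^k$ in the member of $\mathcal N$ with $\gamma'=\epsilon_0$, so $\tilde f(x^k)=\tilde f_0(x^k)$. Finally, a polytope with a nondegenerate vertex has nonempty interior. $\square$

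If $\epsilon\le\epsilon_0/2$ and $\sigma$ is small, the levels $\gamma_k-\epsilon$ of Tuy's method satisfy the hypothesis. The method then runs forever, provided that its local search keeps returning minimizers of $\tilde f_0$.

### 4.1 Open Sets of Failures

By *descent* we mean a local search that moves to a better adjacent vertex, chosen in any way, as long as one exists. Two natural points from which to restart it are a vertex on the newest cut and a vertex maximizing the left side of that cut. The latter is the rule in Horst and Tuy (1996).

**Theorem 2** *Let $\epsilon\ge0$.*

1. *For every $n\ge3$ there is a nonempty open set of pairs $(f,D)$, with $f$ piecewise linear and concave on $\mathbb R^n$, on which Tuy's method never terminates. This holds for every choice of star vertices, and all these vertices are nondegenerate.*
2. *Let $n=3$ and $B>0$. There is a nonempty open set of such pairs, each with a starting vertex, on which Tuy's method with descent and either restart rule never terminates and satisfies $\gamma_k>\min_Df+B$ for all $k$.*

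**Proof:** Multiplying the objective by a large constant reduces both parts to arbitrarily small $\epsilon$. Let $\chi_1,\dots,\chi_J$ be the $J$th roots of unity, and put $g_j=\langle\chi_j,u\rangle-1$. Take $J$ so large that $\max_jg_j>0$ when $|u|=1+\eta$.

For part 1, take
$$f=\min\{c,-g_1,\dots,-g_J\},\qquad D^0=\{u\in\Pi,\ z\ge0,\ t\ge0,\ c\le1/2\}.$$
On $D^0$ the first piece is strictly smaller than all the others. For small $\sigma$ and nearby data, we therefore have $\tilde f=\tilde f_0$ on all of $D$. A star vertex for an affine function is a minimizer, so Lemma 3 applies to every run.

For part 2, choose a unit vector $p$ such that $\langle p,u\rangle$ has a unique maximizer and a unique minimizer on $\Pi$. These are not adjacent, because the sides of $\Pi$ have length at most $2r\tan2a<2r$. Start with the simple polytope
$$u\in\Pi,\qquad0\le z\le\tfrac34-\tfrac18\langle p,u\rangle .$$
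It has a unique highest vertex $x^{\rm top}$. The function $\lambda=z+\langle p,u\rangle/4$ has a unique maximizer, which lies on the upper facet and is not adjacent to $x^{\rm top}$.

Truncate this maximizer by a nearby level plane of $\lambda$. Tilt the plane slightly so that $\lambda$ now has a unique maximizer $x^\circ$, lying on one of the two truncated edges of the upper facet. The result is a simple base polytope $D^0$. Call its vertices with $z>0$ *upper* vertices. They have $0.7<z<0.8$. The vertex $x^\circ$ is adjacent only to upper vertices, and not to $x^{\rm top}$.

Choose $\lambda_0<\lambda(x^\circ)$ larger than the value of $\lambda$ at every other vertex. Put $g_{J+1}=2z-1$ and $g_{J+2}=\Lambda(\lambda-\lambda_0)$, and define
$$f=z-\sum_{j=1}^{J+2}(g_j)_+=\min_{S\subseteq\{1,\dots,J+2\}}\Big(z-\sum_{j\in S}g_j\Big). \tag{16}$$
Take $\Lambda$ so large that $f(x^\circ)<-B-1$. On $\Xi$, all the $g_j$ are negative when $|u|\le1-\eta$, and one of them is positive when $|u|=1+\eta$. Hence Lemma 3 applies.

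At the upper vertices other than $x^\circ$ we have $f=1-z>0.2$, and among them $x^{\rm top}$ is the unique best. These strict comparisons survive perturbation. By the proof of Theorem 1, all floors have height and slope at most a constant times $\sigma$. So the upper vertices, and the edges between them, are the same in every $D_k$. At all other vertices, which we call *lower*, $\tilde f=\tilde f_0$ is close to zero. Edges from lower to upper vertices lie on two walls, and none of them ends at $x^\circ$.

A descent from $x^{\rm top}$ must therefore move to a lower vertex, and a descent from a lower vertex stays among the lower vertices. It ends at a star vertex for $\tilde f_0$, which minimizes $\tilde f_0$.

Start at $x^{\rm top}$. Vertices on the newest cut are lower, and for small $\sigma$ the left side of that cut is maximized at $x^{\rm top}$. By induction, Lemma 3 applies to the whole run. All incumbents are close to zero, whereas $\tilde f(x^\circ)<-B-1/2$. $\square$

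### 4.2 Arbitrary Piecewise Linear Objectives

Condition (7) asks only for one nearly elliptical plane section. In high dimension such a section always exists. We use the extension of the theorem of Dvoretzky (1961) to nonsymmetric bodies, due to Larman and Mani (1975):

(D) *For every $\eta'>0$ there is $N(\eta')$ with the following property. If $x$ is an interior point of a convex body of dimension at least $N(\eta')$, then some two-dimensional section through $x$ contains an ellipse centered at $x$ and is contained in the dilate of that ellipse about $x$ by the factor $1+\eta'$.*

**Theorem 3** *There is an absolute constant $n_0$ such that the following holds. Let $n\ge n_0$ and $\epsilon\ge0$. Let $f$ be any piecewise linear concave function on $\mathbb R^n$ with bounded level sets $\{f\ge\gamma\}$, listed without redundant pieces. Then there is a polytope $D$ such that Tuy's method never terminates on any instance in a neighborhood of $(f,D)$, whichever star vertices it uses.*

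**Proof:** Let $\bar f_0,\dots,\bar f_J$ be the linear parts of the pieces. They are distinct. Since the level sets are bounded, $\{\xi:1+\bar f_j(\xi)\ge0\text{ for all }j\}$ is a full-dimensional polytope. Number the pieces so that $c:=1+\bar f_0$ vanishes on a facet $F$. The other functions $1+\bar f_j$ are positive on the relative interior of $F$.

Let $n_0=\max\{3,N(\eta/2)+1\}$. By (D), there is a plane $\Xi$ through a relative interior point of $F$, with an affine coordinate $u$, such that
$$\{|u|\le1\}\subseteq F\cap\Xi\subseteq\{|u|\le1+\eta/2\}.$$
Complete $u$ to affine coordinates $(u,z,t)$ with $\Xi=\{z=0,\ t=0\}$ and $c=z+\sum_it_i$. Then $\bar f:=\min_j(1+\bar f_j)$ satisfies the hypothesis of Lemma 3.

Take $D^0=\{u\in\Pi,\ z\ge0,\ t\ge0,\ c\le s\}$, with $s>0$ so small that $c$ is strictly the smallest piece on $D^0$. As in Theorem 2(1), for a small $\sigma$ the method runs forever on a neighborhood of $(\bar f,D^\sigma)$, for all small tolerances.

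As $R\to\infty$, the pieces of $1+f(R\xi)/R$ converge to those of $\bar f$. The method for this function on $D^\sigma$ with tolerance $\epsilon/R$ is a rescaling of the method for $f$ on $RD^\sigma$ with tolerance $\epsilon$. Take $D=RD^\sigma$ with $R$ large. $\square$

### 4.3 Separation of Polyhedral Dominance Constraints

Let a random vector $X$ have outcomes $X^j$ with probabilities $p_j$, and let a benchmark $Y$ have outcomes $Y^l$ with probabilities $q_l$. Let $\mathcal P$ be a polytope of nonnegative weights, normalized to have sum one. Homem-de-Mello and Mehrotra (2009) show that $v^TX$ dominates $v^TY$ in second order for all $v\in\mathcal P$ if and only if, for every $i$, the following problem has nonnegative value:
$$\begin{aligned}\min_{v,s}\ &\sum_lq_ls_l-\sum_jp_j\,(v^TY^i-v^TX^j)_+\\ \text{s. t. }&v\in\mathcal P,\quad s_l\ge v^T(Y^i-Y^l),\quad s_l\ge0.\end{aligned} \tag{17}$$
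They use the normalization $\|v\|_1\le1$, which defines the same dominance relation. At a nondegenerate vertex, the cut (1) is the deepest of the concavity cuts in their Theorem 5.

**Corollary 1** *There is a nonempty open set of data, with four criteria and two benchmark outcomes, for which $X$ does not dominate $Y$, but Tuy's method for (17) with $i=1$ runs forever and visits only vertices with positive objective value. The method is started and restarted as in Theorem 2(2). It may cut either at the incumbent level or at level zero.*

**Proof:** Take $f$ from (16). Choose $0<\kappa<\min\{\epsilon_0,1\}$, and then $\sigma$ much smaller than $\kappa$. Identify $\mathbb R^3$ affinely with $\{v\in\mathbb R^4:\sum_iv_i=1\}$ so that $\mathcal P=D^\sigma$ consists of positive vectors. Every affine function on this hyperplane is the restriction of a linear form.

Take $Y^1=0$ and uniform probabilities. Define the other outcomes by
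$$-q_2v^TY^2=z+\kappa,\qquad -p_jv^TX^j=g_j .$$
For these and all nearby data, $v^T(Y^1-Y^2)>0$ on $\mathcal P$. In the variables $v$, $s_1$ and $s_2'=s_2-v^T(Y^1-Y^2)$, the feasible set is therefore $\mathcal P\times\mathbb R^2_+$. The objective is $q_1s_1+q_2s_2'+\tilde f(v)+\kappa$, with $\tilde f$ near $f$.

The two unbounded edges have infinite step length, so the cuts involve only $v$. Both choices of level are allowed by Lemma 3, and the proof of Theorem 2(2) applies. All visited vertices have positive objective value, while $x^\circ$ has negative value. $\square$

## 5 Density of Failure for Reverse Convex Programs

The polygon $\Pi$ shrinks to a point as $M$ grows. It can therefore be inserted at the optimal vertex of a given problem, without changing the objective or the excluded set.

**Theorem 4** *For every $\delta>0$ there is $n(\delta)$ with the following property. Let $G\subset\mathbb R^n$ be a convex body of diameter one, let $c$ be a nonconstant affine function, and let $D$ be a polytope on which some minimizer of $c$ lies in $\operatorname{int}G$. Suppose that either*

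1. *$G$ is an ellipsoid and $n\ge4$, or*
2. *$n\ge n(\delta)$.*

*Then there is a polytope $D'$, within Hausdorff distance $\delta$ of $D$, such that the intersection cut method never terminates on any instance in a neighborhood of $(c,D',G)$. On each of these instances its lower bounds converge to a number strictly below the optimal value, which is $+\infty$ if the instance is infeasible.*

**Proof:** Translate the minimizer to the origin and assume $c(0)=0$. Choose an odd $M\ge125$ with $3a\le\delta$, and take $\eta$ from Theorem 1.

We need a plane $\Xi\subseteq\ker c$ through the origin, with a linear coordinate $u$, that satisfies (7). In case 1, write $G=\{\xi:\xi^TS\xi+g^T\xi\le1\}$ with $S$ positive definite. Any two-dimensional subspace of $\ker c\cap g^\perp$ meets $G$ in an ellipse centered at the origin, and one exists because $n\ge4$. In case 2, apply (D) to $G\cap\ker c$, with $n(\delta)=\max\{3,N(\eta/2)+1\}$.

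Extend $u$ linearly to $\mathbb R^n$. Since $G$ has diameter one, the disc $|u|\le2a$ of $\Xi$ lies within Euclidean distance $2a$ of the origin. Choose a polytope $E$, within Hausdorff distance $3a$ of $D$, whose interior contains both $D$ and this disc. Choose a vector $s$ of length at most $a$ with $c(s)>0$ and $D+s\subset E$. Then $c\ge c(s)>0$ on $D+s$.

The linear forms vanishing on $\Xi$ form a space of dimension $n-2$ that contains $c$. Choose a basis $z,t_1,\dots,t_{n-3}$ of this space with sum $c$. We may take each member so close to $c/(n-2)$ that it is positive on $D+s$.

Let $D^0$ be the subset of $E$ defined by (5) with $\omega_q=\Lambda c$. It is a base polytope, and for large $\Lambda$ it contains $D+s$. For small $\sigma$ we then have
$$D+s\subseteq D^\sigma\subseteq E .$$
Thus $D'=D^\sigma$ is within $\delta$ of $D$. By Theorem 1, on all nearby instances the method runs forever, and its nondecreasing lower bounds are at most $C\sigma$.

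It remains to bound the optimal value. The minimizers of $c$ on $D^0$ form the copy of $\Pi$ in $\Xi$. Hence there is $\beta>0$ such that $\{\xi\in D^0:c(\xi)\le\beta\}$ lies in the interior of the set (8). By compactness, the same is true for small $\sigma$ and all data near $(c,D^\sigma)$. Every member of $\mathcal N$ contains (8), so the optimal value is at least $\beta$. Now take $C\sigma<\beta$. $\square$

## 6 Conclusions

Perturbing the data does not make Tuy's method finite for piecewise linear objectives, and it does not make the intersection cut method convergent. Each cut in our construction amplifies errors in the normalized slope, but choosing the best vertex corrects them, so the stalling persists. Some additional device, such as the branching used by Homem-de-Mello and Mehrotra (2009), is needed even if one asks only for termination with probability one.

The results have limits. The open sets may be very small, and we have not estimated their measure or the constants $n_0$ and $n(\delta)$. They concern the cuts of Definition 1 and say nothing against methods that branch or modify the cone. For Tuy's method, openness is proved within the piecewise linear class, and the proof needs the objective to be affine near $\Pi$. Whether the method terminates for almost all strictly concave quadratic programs is not settled here.
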